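# Logarithmic limits to the unsupervised learning of observation functions, even from complete trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An, Kevrekidis, Lu and Maggioni proposed to learn the observation function of a known scalar diffusion by matching moments of $M$ unlabeled trajectories, and left the minimax rate open. We study smooth nondegenerate diffusions and $s$-Hölder observation functions supported in an interval. Suppose that the coefficients and the initial density, which may vanish, are analytic on some subinterval. We prove that, for a fixed time horizon, every estimator has worst-case $L^2$ error at least $c(\log M\log\log M)^{-s}$, even if the trajectories are recorded in continuous time without noise. Conversely, if the state starts at a point to one side of the interval, first moments at $(\log M)^2$ equally spaced times give error at most $C(\log M)^{-s}$. When both conditions hold, the first-moment method is therefore minimax optimal up to a factor $(\log\log M)^s$. The lower bound comes from two explicit trains of $n$ identical bumps whose observation processes are within $e^{-cn/\log n}$ in total variation.

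## 1 Introduction

Let $(X_t,Y_t)$ follow the scalar state-space model

$$
\begin{aligned}
&\text{State model:} && dX_t=a(X_t)\,dt+b(X_t)\,dB_t,\quad X_0\sim\mu, && a,b,\mu \text{ known};\\
&\text{Observation model:} && Y_t=f_*(X_t), && f_* \text{ unknown}.
\end{aligned}
$$

The task is to recover $f_*$, which need not be invertible, from $M$ independent trajectories of $Y$ on $[0,T]$. The states are never seen.

An, Kevrekidis, Lu and Maggioni [1] estimate $f_*$ by matching low-order moments, and they describe the space on which first moments identify it. They compare their numerical errors with the regression rate $M^{-s/(2s+1)}$ and leave the minimax rate open [1, Remark 3.8].

Inverting first moments is a severely ill-posed problem for the heat equation, but this alone does not make the learning problem hard. A complete trajectory contains much more information. For example, its quadratic variation reveals $|bf_*'|$ along the path when $f_*$ is smooth. It is natural to hope that higher moments or likelihood methods achieve a polynomial rate.

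We show that they do not. For smooth nondegenerate diffusions and a Hölder ball of order $s$ on an interval $I$, the results are as follows.

- If the coefficients and the initial density are analytic on some subinterval of $I$, every estimator based on complete noiseless trajectories has worst-case error at least $c(\log M\log\log M)^{-s}$ (Theorem 3.2). This covers all the example state models in [1].
- Under the same condition, learning all $\{0,1\}$-valued functions with $n$ jumps to a small constant error requires $e^{cn/\log n}$ trajectories (Theorem 3.2).
- If the state starts at a point to one side of $I$, minimizing the first-moment loss of [1] over the Hölder ball gives error $O((\log M)^{-s})$. This needs only $(\log M)^2$ equally spaced observation times and allows noise (Theorem 2.2).

The main contribution is the construction behind the first two statements. We use two functions made of the same symmetric bump, repeated with flat gaps in between. Consecutive bumps are displaced in opposite directions, by an amount that varies slowly along the train, and the second function reverses every displacement. An observer sees the alternation of long and short gaps. To tell which gaps are the long ones, the observer needs the parity of the current bump. We prove that the whole observed path carries exponentially little information about this parity.

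Unsupervised regression with invertible observation functions is treated in [12], and minimax bounds for two-state nonparametric hidden Markov models in [2]. In probability, recovering $f_*$ is called scenery reconstruction. See [3, 8] for distinguishability from one infinite record and [5, 9] for Brownian motion. We know of no earlier minimax lower bound for the present problem with continuous-time data.

Several ingredients are classical. Logarithmic stability for an initial temperature measured at one point is studied in [4]. Our upper bound is a result of that kind, obtained from Kannai's formula [6] and the standard treatment of the Hausdorff moment problem [13]. The lower bound uses Mineka's coupling idea [10] and Le Cam's two-point method [14]. That slow analytic modulation has exponentially small effects on a fast phase is familiar from averaging theory [11]. Here we need such an estimate in total variation for the law of an entire hidden Markov trajectory.

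Section 2 gives the setting and the upper bound, and Section 3 proves the lower bounds. Section 4 contains examples and limitations, and Section 5 concludes. Two analytic lemmas are proved in the appendices.

## 2 Estimation based on first moments

### 2.1 Setting

Throughout, $a,b\in C^\infty(\mathbb R)$, $0<b(x)\le C(1+|x|)$, and $X$ does not explode. Fix a compact interval $I$ of positive length and $s>0$. Let

$$\mathcal F_s=\{f:\mathbb R\to\mathbb R:\ f=0\text{ outside }I,\ \|f\|_{C^s}\le1\},$$

where $C^s$ means $C^{s-1,1}$ for integer $s$. We write $\|\cdot\|_2$ for the norm of $L^2(dx)$.

**Assumption 2.1.** Each result specifies which of these conditions it uses.

- **(A)** On some nonempty open interval $U\subset I$, the coefficients $a,b$ are real analytic and $\mu$ has a real analytic density $p_0$, possibly zero.
- **(B)** The initial state is a deterministic point $x_0\le\min I$.

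The map $x\mapsto\int_0^x dy/b(y)$ is a smooth diffeomorphism of $\mathbb R$ that makes the diffusion coefficient equal to one. It preserves (A) and (B), and changes Hölder and $L^2$ norms on $I$ by bounded factors. We therefore take $b\equiv1$ when proving Lemma 2.3 and Theorem 3.1.

### 2.2 Loss functional and convergence rate

Let $t_l=lT/L$. The data $Y^{(i)}_{t_l}$ may contain additive centered noise of bounded variance, independent of the states and independent between trajectories. The first-moment loss of [1] is

$$\mathcal E_1^M(f)=\frac1L\sum_{l=1}^L\Big|\mathbb E f(X_{t_l})-\frac1M\sum_{i=1}^M Y^{(i)}_{t_l}\Big|^2 .$$

Let $\widehat f$ be a measurable minimizer over the compact set $\mathcal F_s$.

**Theorem 2.2.** *Assume (B). If $M\ge2$ and $L\ge(\log M)^2$, then*

$$\sup_{f_*\in\mathcal F_s}\mathbb E\|\widehat f-f_*\|_2\le C(\log M)^{-s},$$

*where $C$ does not depend on $M$ or $L$.*

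The following inequality replaces the coercivity condition whose absence is noted in [1]. It is proved in Appendix B. Put $|g|_L^2=L^{-1}\sum_{l=1}^L|\mathbb E g(X_{t_l})|^2$.

**Lemma 2.3.** *Assume (B). For all $g\in C^s(\mathbb R)$ supported in $I$, and all integers $n\ge1$ and $L\ge64n^2$,*

$$\|g\|_2\le C\big(7^n|g|_L+n^{-s}\|g\|_{C^s}\big).$$

**Proof of Theorem 2.2.** The triangle inequality and minimality give $|\widehat f-f_*|_L\le2\mathcal E_1^M(f_*)^{1/2}$. The right side has expectation $O(M^{-1/2})$. For large $M$, apply Lemma 2.3 with $n=\lfloor\frac18\log M\rfloor$, for which $7^n\le M^{1/4}$. The remaining values of $M$ are absorbed in $C$. ∎

## 3 Indistinguishability

### 3.1 Lower bounds for all estimators

Let $P_f^T$ be the law of the complete path $(f(X_t))_{0\le t\le T}$.

**Theorem 3.1.** *Assume (A). There are $c,C>0$ such that, for every sufficiently large integer $r$, there is a pair $f_+,f_-$ with*

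$$\mathrm{TV}(P^T_{f_+},P^T_{f_-})\le(1+T)2^{-r}\qquad\text{for all }T>0.\tag{3.1}$$

*The pair can be chosen of either of the following kinds:*

*(a) $f_\pm\in\mathcal F_s\cap C^\infty$ and $\|f_+-f_-\|_2\ge c(r\log r)^{-s}$;*

*(b) $f_\pm$ are $\{0,1\}$-valued, supported in $I$, have at most $Cr\log r$ jumps, and $\|f_+-f_-\|_2\ge c$.*

**Theorem 3.2.** *Assume (A), and let $D=M(1+T)\ge16$. There is $c>0$, independent of $M$ and $T$, such that every estimator $\widetilde f$ based on $M$ complete noiseless trajectories satisfies*

$$\sup_{f_*\in\mathcal F_s}\mathbb E\|\widetilde f-f_*\|_2\ge c\,(\log D\,\log\log D)^{-s}.$$

*If $n$ is large and $D\le e^{cn/\log n}$, its worst-case error over $\{0,1\}$-valued functions supported in $I$ with at most $n$ jumps is at least $c$.*

Sampling in time and adding independent noise cannot increase total variation. The same bounds therefore hold for the data of Section 2.

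We first construct the pair and reduce it to two hidden Markov chains. We then show that their unnormalized filters are very smooth on each parity class, and that polynomial interpolation nearly carries one filter to the other.

### 3.2 Two trains of bumps

Translate so that $0\in U$. Choose $\rho_0>0$ such that $[-3\rho_0,3\rho_0]\subset U$ and $a,p_0$ extend to bounded holomorphic functions on $\{|x|<3\rho_0\}$. Set

$$\delta=2^{-8},\qquad W=4r/\delta,\qquad \Lambda=\lceil W\log W\rceil,\qquad N=6\Lambda,\qquad h=\rho_0/N .$$

Below we fix an absolute integer $m$, then an absolute $\epsilon\in(0,1/8)$, and finally take $r$ large. Define the envelope

$$u(z)=\epsilon\exp\big(-W^{-1}\cosh(z/W)\big).$$

It is entire. For large $r$ and real $x$,

$$
\begin{aligned}
|u(z)|&\le\epsilon &&\text{if } |\operatorname{Im}z|\le W,\\
u(x)&\ge\epsilon/e &&\text{if } |x|\le W\log W,\\
u(x)&\le e^{-2W^2/5} &&\text{if } |x|\ge3\Lambda-m-5 .
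\end{aligned}\tag{3.2}
$$

The first bound holds because $\operatorname{Re}\cosh(z/W)>0$ in that strip. The other two follow from $\frac12e^{|y|}\le\cosh y\le e^{|y|}$.

For $\theta=\pm1$, define the *centers*

$$z_j^\theta=j+\theta(-1)^ju(j)\quad(|j|\le N-2),\qquad z_j^\theta=j\quad(|j|=N-1,N).$$

Given a bounded even Borel function $\varphi$ vanishing outside $(-1/8,1/8)$, put

$$f_\theta(x)=\sum_{|j|\le N}\varphi(x/h-z_j^\theta).\tag{3.3}$$

The rescaled state $Z_t=X_{h^2t}/h$ has unit diffusion coefficient and drift $h\,a(hz)$. Let $R_t$ be the minimum of $1/8$ and the distance from $Z_t$ to the centers. Then $f_\theta(X_{h^2t})=\varphi(R_t)$, so it suffices to compare the two laws of $R$.

**The hidden chain.** Let $S_0$ be the first time that $Z$ hits a center. Let $S_{k+1}$ be the first time it hits a center after reaching distance $1/4$ from $Z_{S_k}$. Write $\xi_k$ for the index of the center hit at $S_k$. The *record* $O_k$ is the path of $R$ on $[S_{k-1},S_k]$, shifted to start at time zero, where $S_{-1}=0$.

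The process may escape beyond an end of the train and never return. In that case we keep the infinite record, assign it that end index, and continue with an independent copy started at that center. The strong Markov property makes $(\xi_k,O_k)$ a hidden Markov chain with $|\xi_{k+1}-\xi_k|\le1$.

Let $\mathcal A$ be the Banach algebra of finite complex measures on finite sequences of records. Its product is concatenation and its norm $\|\cdot\|$ is total mass of the variation. Define two elements of $\mathcal A$:

- $\pi_k^\theta(j)$ is the law of $(O_0,\dots,O_k)$ restricted to the event $\{\xi_k=j\}$;
- $c_{k,d}^\theta(j)$ is the law of the next $k$ records from site $j-d$, restricted to ending at $j$.

Both are zero when a site lies outside $[-N,N]$. Then

$$\pi_{k+1}^\theta=\mathcal T^\theta\pi_k^\theta,\qquad \mathcal T^\theta v(j)=\sum_{|d|\le1}v(j-d)\,c_{1,d}^\theta(j).$$

We have $\|\pi_k^\theta(j)\|\le1$, and $\mathcal T^\theta$ is a contraction for the norm $\sum_j\|v(j)\|$.

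A step from an interior center depends only on the distances $\ell_-,\ell_+$ to its neighbors and on the drift $\beta$ in coordinates centered there. Write

$$\mathbf p=(\ell_--1,\ell_+-1,\beta)\in\mathbb C^2\times H^\infty,$$

where $H^\infty$ is the space of bounded holomorphic functions on $\{|\zeta|<3\}$. For real parameters, let $\kappa_d(\mathbf p)\in\mathcal A$ be the law of the record restricted to displacement $d$. If $Z_0$ has density $\varrho$ between the two neighbors, let $\iota(\mathbf p)[\varrho]$ be the law of $O_0$ restricted to hitting this center first.

**Lemma 3.3.**

*(i) The maps $\kappa_d$ and $\iota$ extend to bounded, holomorphic, Lipschitz maps on a ball about $\mathbf p=0$. Here $\iota$ takes values in the bounded linear maps $H^\infty\to\mathcal A$.*

*(ii) Let $\kappa^{(m)}_d=\sum_{d_1+\dots+d_m=d}\kappa_{d_1}(0)\cdots\kappa_{d_m}(0)$. Then $\sum_d\|\kappa^{(m)}_{d+1}-\kappa^{(m)}_d\|\to0$ as $m\to\infty$.*

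The proof is in Appendix A. Fix $m$ so that the sum in (ii) is at most $\delta/8$.

### 3.3 Smoothness of the filters

Let $\Omega=\{|\operatorname{Re}z|<N,\ |\operatorname{Im}z|<W\}$ and $D_qv(j)=v(j+q)-v(j)$. We use the two regions

$$\Gamma_2=[-5\Lambda,5\Lambda],\qquad\Gamma_1=\{x:3\Lambda\le|x|\le5\Lambda\}.$$

**Definition 3.4 (Regular pair).** A pair of $\mathcal A$-valued sequences $c^\pm$ is *regular of size $\eta$* if both conditions below hold.

1. There are holomorphic $F_\pm:\Omega\to\mathcal A$, bounded by $\eta$, with $c^\theta(j)=F_{\theta(-1)^j}(j)$ for $j\in\Gamma_2$.
2. For all $|j|\ge3\Lambda$, we have $\|c^+(j)-c^-(j)\|\le e^{-W^2/3}$.

For such a pair, $q\in\{1,2\}$, $0\le i\le r$ and large $r$,

$$\|D_q^ic^\theta(j)\|\le(\eta+W^{-1})\,i!\,(2/W)^i\qquad\text{if }[j,j+qi]\subset\Gamma_q.\tag{3.4}$$

Indeed, Cauchy's estimate gives $\|F_\pm^{(i)}\|\le\eta\, i!\,W^{-i}$ on $\Gamma_2$. For $q=2$, only one of $F_\pm$ occurs in the difference. For $q=1$, replacing $F_-$ by $F_+$ costs at most $2^ie^{-W^2/3}\le2^iW^{-i-1}$.

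For $|d|\le m+2$, put $e^\theta_{q,d}(j)=c^\theta_{m,d+q}(j+q)-c^\theta_{m,d}(j)$. Then

$$D_q\pi^\theta_k(j)=\sum_{|d|\le m+2}\pi^\theta_{k-m}(j-d)\,e^\theta_{q,d}(j),\qquad k\ge m.\tag{3.5}$$

**Lemma 3.5.** *If $\epsilon$ is small enough and $r$ is large, then:*

- *each $c_{1,d}$ is regular of size $2$;*
- *each $\pi_k$ with $k<m$ is regular of size $1/2$;*
- *for $q=1,2$, the pairs $e_{q,d}$ are regular, with sizes summing over $d$ to at most $\delta/3$.*

**Proof.** For $\sigma=\pm1$, $|\operatorname{Re}z|<2N$ and $|\operatorname{Im}z|<W$, define

$$
\begin{aligned}
\mathbf p_\sigma(z)&=\Big(\sigma[u(z)+u(z-1)],\ -\sigma[u(z)+u(z+1)],\ h\,a\big(h(z+\sigma u(z)+\cdot)\big)\Big),\\
\varrho_\sigma(z)&=h\,p_0\big(h(z+\sigma u(z)+\cdot)\big).
\end{aligned}
$$

These maps are holomorphic. By (3.2), their norms are at most $4\epsilon+Ch$ and $Ch$, respectively. At a site $|j|\le N-3$ of model $\theta$, the actual parameters are $\mathbf p_\sigma(j)$ and $\varrho_\sigma(j)$ with $\sigma=\theta(-1)^j$.

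For $k\le m$, the measure $c^\theta_{k,d}(j)$ is a sum of at most $3^m$ products of one-step kernels at sites $j+i$ with $|i|\le m$. The sign at site $j+i$ is $\sigma(-1)^i$. Lemma 3.3(i) thus gives condition 1 of Definition 3.4, with $F_\pm$ within $C_m\epsilon+O(h)$ of $\kappa_d^{(k)}$. It also gives condition 1 for $\pi_k$, $k<m$, with size $O(h)$. The sizes of the $e_{q,d}$ sum to at most $q\delta/8+C_m'\epsilon+O(h)$. This is at most $\delta/3$ for small $\epsilon$ and large $r$.

At interior sites with $|j|\ge3\Lambda-m-2$, the parameters of the two models differ by $O(e^{-2W^2/5})$. By the Lipschitz bound, so do their one-step kernels and their values of $\pi_0$. At the sites $\pm N$ these objects coincide, because the last two centers at each end are not displaced. Taking products of boundedly many factors gives condition 2 for large $r$. ∎

We now fix such an $\epsilon$.

**Lemma 3.6.** *For large $r$, all $k\ge0$, $q\in\{1,2\}$ and $0\le n\le r$,*

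$$\|D_q^n\pi_k^\theta(j)\|\le\delta^n\qquad\text{if }[j-(m+2)n,\ j+(m+2)n]\subset\Gamma_q .$$

**Proof.** We use induction on $n$, for all $k$ at once. The case $n=0$ is clear. If $k<m$, then (3.4) gives the bound $(2r/W)^n\le\delta^n$.

If $k\ge m$, the discrete Leibniz rule applied to (3.5) gives

$$D_q^n\pi_k^\theta(j)=\sum_d\sum_{i=0}^{n-1}\binom{n-1}{i}\,D_q^{n-1-i}\pi^\theta_{k-m}(j-d+qi)\;D_q^ie^\theta_{q,d}(j).$$

The induction hypothesis applies to each term, because

$$|qi-d|+(m+2)(n-1-i)\le(m+2)n.$$

Use (3.4), $\binom{n-1}{i}i!\le r^i$ and $2r/W=\delta/2$. The norm is at most

$$\Big(\frac\delta3+\frac{2m+5}{W}\Big)\sum_{i=0}^{n-1}\Big(\frac\delta2\Big)^i\delta^{n-1-i}\le\frac\delta2\cdot2\delta^{n-1}=\delta^n .\qquad∎$$

### 3.4 Comparison of the two models

The law of $(O_0,\dots,O_k)$ in model $\theta$ is $\sum_j\pi_k^\theta(j)$.

**Lemma 3.7.** *For large $r$ and all $k\ge0$,*

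$$\Big\|\sum_j\pi_k^+(j)-\sum_j\pi_k^-(j)\Big\|\le C(k+1)Nr4^{-r}.$$

**Proof.** *Step 1: interpolation from the opposite parity.* Define

$$Jv(j)=\sum_{n=0}^{2r-1}\binom{-1/2}{n}D_2^nv(j+1)=\sum_{i=1,3,\dots,4r-1}\gamma_i\,v(j+i).$$

By Newton's formula, $J$ fixes every polynomial of degree less than $2r$. In particular $\sum\gamma_i=1$. Since $|\binom{-1/2}{n}|\le1$, we also have $\sum|\gamma_i|\le4^r$.

We use one elementary bound twice. Suppose that $\|D_q^rv\|\le\delta^r$ along a progression $j_0,j_0+q,\dots$. Let $P$ be the polynomial of degree less than $r$ that agrees with $v$ at the first $r$ points. Summing $r$ times gives

$$\|(v-P)(j_0+ql)\|\le\binom lr\delta^r\le2^l\delta^r.\tag{3.6}$$

*Step 2: $J$ nearly commutes with holomorphic coefficients.* Let $|j|\le4\Lambda$, and let $F:\Omega\to\mathcal A$ be holomorphic and bounded by $2$. Suppose that $\|v\|\le1$ and $\|D_2^rv\|\le\delta^r$ on $[j,j+4r]$. We claim that

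$$\|J(vF)(j)-Jv(j)\,F(j)\|\le8\cdot16^{-r}.\tag{3.7}$$

Take $P$ as in (3.6), with $q=2$ and $j_0=j+1$. Let $Q$ be the Taylor polynomial of $F$ at $j$ of degree $r-1$. At the nodes of $J$,

$$\|v-P\|\le(4\delta)^r,\qquad\|F-Q\|\le2(4r/W)^r=2\delta^r,\qquad\|Q\|\le4 .$$

Since $J$ fixes $P$ and $PQ$, the difference in (3.7) equals

$$J[v(F-Q)](j)+J[(v-P)Q](j)-J[v-P](j)\,F(j).$$

Its norm is at most $8(16\delta)^r=8\cdot16^{-r}$, as claimed.

Now let $F_\pm$ represent $c_{1,d}$. All offsets $i$ in $J$ are odd, so

$$c^+_{1,d}(j+i)=F_{-(-1)^j}(j+i),\qquad c^-_{1,d}(j)=F_{-(-1)^j}(j).$$

The same holomorphic function appears in both expressions. Since $\Lambda/r\to\infty$, Lemma 3.6 allows us to take $v=\pi_k^+(\cdot-d)$ in (3.7). We may also take $v$ to be the unit of $\mathcal A$ and let $F_\pm$ represent $\pi_0$. For $|j|\le4\Lambda$, these choices give

$$\|J\mathcal T^+\pi_k^+(j)-\mathcal T^-J\pi_k^+(j)\|\le C16^{-r},\qquad\|J\pi_0^+(j)-\pi_0^-(j)\|\le C16^{-r}.\tag{3.8}$$

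*Step 3: $J$ is nearly the identity near $\pm4\Lambda$.* Write $J-1=D_1J'$, where

$$J'v(j)=\sum_i\gamma_i\sum_{0\le l<i}v(j+l).$$

The absolute values of the coefficients of $J'$ sum to at most $4r4^r$. Moreover, $J'$ annihilates polynomials of degree less than $r$, because each is $D_1$ of a polynomial fixed by $J$. Lemma 3.6 and (3.6), both with $q=1$, give

$$\|J'\pi_k^+(j)\|\le4r\,4^r\,2^{4r}\delta^r=4r4^{-r}\qquad\text{if }\big||j|-4\Lambda\big|\le2.\tag{3.9}$$

*Step 4: patching.* Set $\widetilde\pi_k(j)=J\pi_k^+(j)$ for $|j|\le4\Lambda$, and $\widetilde\pi_k(j)=\pi_k^+(j)$ otherwise. We claim that at every site

$$\|\widetilde\pi_{k+1}(j)-\mathcal T^-\widetilde\pi_k(j)\|\le Cr4^{-r},\qquad\|\widetilde\pi_0(j)-\pi_0^-(j)\|\le Cr4^{-r}.$$

For $|j|\le4\Lambda$ use (3.8), and for $|j|>4\Lambda$ use condition 2 of Definition 3.4. The only other terms come from neighbors across the cut. At those sites $J\pi_k^+$ and $\pi_k^+$ differ by at most $8r4^{-r}$, by (3.9). This proves the claim.

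Because $\mathcal T^-$ is a contraction, the errors add:

$$\sum_j\|\widetilde\pi_k(j)-\pi_k^-(j)\|\le C(k+1)Nr4^{-r}.$$

Finally, the effect of patching on the total measure telescopes:

$$\sum_j\widetilde\pi_k(j)-\sum_j\pi_k^+(j)=J'\pi_k^+(4\Lambda+1)-J'\pi_k^+(-4\Lambda).$$

By (3.9), this has norm at most $8r4^{-r}$. ∎

**Proof of Theorem 3.1.** For large $r$, the drift of $Z$ is bounded by one near the centers. Every step includes an exit from an interval of radius $1/4$. Hence it lasts at least one unit of time with conditional probability at least some $c_0>0$.

Take $k=\lceil2(1+T)/(c_0h^2)\rceil$. By the binomial Chernoff bound, in either model the records $O_0,\dots,O_k$ cover $[0,T/h^2]$ except with probability at most $e^{-c_0k/8}\le e^{-1/(4h^2)}$. When they cover it, they determine the observed path by a rule that does not depend on $\theta$. Lemma 3.7 gives

$$\mathrm{TV}(P^T_{f_+},P^T_{f_-})\le C(1+T)N^3r4^{-r}+2e^{-1/(4h^2)}.$$

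Since $N\asymp h^{-1}\asymp r\log r$, this proves (3.1) for large $r$, simultaneously for all $\varphi$ and $T$.

It remains to separate the functions. In the rescaled coordinate, both bumps of index $j$ lie in $(j-\frac14,j+\frac14)$. By (3.2),

$$\|f_+-f_-\|_2^2\ge hW\log W\min_{\epsilon/e\le t\le\epsilon}\|\varphi(\cdot-t)-\varphi(\cdot+t)\|_2^2 .$$

The factor $hW\log W$ is bounded below. The minimum is positive if $\|\varphi\|_2>0$, since a nonzero compactly supported function is not periodic.

For (b), take $\varphi=\mathbf 1_{(-1/8,1/8)}$. For (a), take $\varphi=c'h^s\varphi_0$, where $\varphi_0$ is a fixed nonzero even smooth bump. The supports in (3.3) are separated, so $f_\pm\in\mathcal F_s$ if $c'$ is small. ∎

**Proof of Theorem 3.2.** Take the smallest admissible $r\ge\log_2(2D)$. By (3.1), the laws of $M$ trajectories under $f_+$ and $f_-$ are within $1/2$ in total variation. Integrating the triangle inequality against the minimum of these two laws gives

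$$\max_\pm\mathbb E_{f_\pm}\|\widetilde f-f_\pm\|_2\ge\tfrac14\|f_+-f_-\|_2 .$$

Theorem 3.1(a) gives the first statement. For the second, use Theorem 3.1(b) with $r=\lfloor c'n/\log n\rfloor$ and $c'$ small. ∎

Combining Theorems 2.2 and 3.2 determines the exponent of the minimax rate.

**Corollary 3.8.** *Assume (A) and (B), and fix $T$. Suppose that the data are either complete trajectories or their values at $L\ge(\log M)^2$ equally spaced times. Then, for $M\ge16$,*

$$\frac{c}{(\log M\,\log\log M)^{s}}\le\inf_{\widetilde f}\sup_{f_*\in\mathcal F_s}\mathbb E\|\widetilde f-f_*\|_2\le\frac{C}{(\log M)^{s}} .$$

**Remark 3.9 (An obstruction within identifiable models).** Symmetry and stationarity cause the failures of identifiability discussed in [1]. They do not explain Corollary 3.8. Under (B), letting $n,L\to\infty$ in Lemma 2.3 shows that the first moments on $[0,T]$ identify every element of $\mathcal F_s$.

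**Remark 3.10 (Long trajectories).** Theorem 3.2 depends only on $M(1+T)$. Horizons polynomial in $M$ leave the order of the lower bound unchanged. For a single trajectory of length $T$, the bound is $c(\log T\log\log T)^{-s}$.

## 4 Examples and limitations

### 4.1 Examples

**Brownian motion and the Ornstein–Uhlenbeck process.** Let $X_0=x_0$. Condition (A) holds with $p_0=0$ on any open subinterval of $I$ that avoids $x_0$. If $I\subset[x_0,\infty)$, both sides of Corollary 3.8 apply.

**The double-well model.** The main experiments in [1] use $dX_t=(X_t-X_t^3)dt+dB_t$ with a Gaussian mixture as initial law. Condition (A) holds, so no estimator attains a polynomial rate uniformly over $\mathcal F_s$ in that model.

**The weighted norm.** Errors in [1] are measured in $L^2(\bar\rho_T^L)$, where $\bar\rho_T^L$ is the average of the densities of the $X_{t_l}$. For fixed $T$, these densities are bounded below on $I$ for $t\in[T/2,T]$. The lower bounds therefore hold in this norm too, uniformly in $L$.

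### 4.2 Limitations

The lower bounds concern the worst case, and the hard functions have many folds. They do not rule out fast convergence for the particular test functions of [1]. The constants have not been optimized and give no useful bound at small sample sizes.

The upper bound requires (B), and it concerns minimization over a known Hölder ball. We do not analyze the data-driven spline selection of [1].

## 5 Discussion and conclusion

Under (A) and (B), first moments at $(\log M)^2$ times attain the best worst-case accuracy available from complete noiseless trajectories, up to a factor $(\log\log M)^s$. No choice of higher moments, likelihood or sampling frequency changes the exponent of $\log M$. A polynomial rate needs further information, such as labeled data or a restriction on $f_*$ that excludes the bump trains.

We have not removed the factor $(\log\log M)^s$. It arises because the envelope $u$ needs about $r\log r$ sites to rise from an exponentially small value while staying bounded in a strip of width of order $r$. We do not know whether some estimator can gain this factor. It also remains open what happens for coefficients that are nowhere analytic, whose fine structure could help locate the hidden state.

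## Appendix A. Proof of Lemma 3.3

Place the three centers at $-\ell_-,0,\ell_+$. We cut paths into two kinds of pieces.

- A *visible piece* either runs from a center to distance $1/4$, or starts at a distance in $(0,1/4)$ and stops at distance $0$ or $1/4$.
- A *hidden piece* starts at distance at least $1/4$ from the centers and stops at distance $1/8$. During it $R\equiv1/8$, so its record is its duration.

We first show that the law of each piece, restricted to a given exit point, is bounded and holomorphic in $\mathbf p$ in total variation norm. Put $V=\beta'+\beta^2$.

**Visible pieces.** Use coordinates centered at the relevant center $z$. By the formulas of Girsanov and Itô, the law is that of a Brownian path $\omega$, stopped at the exit time $\tau$ of a fixed interval, weighted by

$$\exp\Big(\int_{\omega_0}^{\omega_\tau}\beta(z+y)\,dy-\frac12\int_0^\tau V(z+\omega_t)\,dt\Big).$$

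This weight is holomorphic in $\mathbf p$ and bounded by $e^{C\|\mathbf p\|(1+\tau)}$. For small $\mathbf p$ the bound is integrable, uniformly in the starting point. The map from $\omega$ to its record does not involve $\mathbf p$, so the assertion follows.

**Hidden pieces.** Consider the right gap, with exit points $\alpha_0=1/8$ and $\alpha_1=\ell_+-1/8$. Write the starting point as

$$\zeta=\tfrac14+y(\ell_+-\tfrac12),\qquad y\in[0,1].\tag{A.1}$$

We treat exit at $\alpha_1$; the other cases follow by reflection. Let $\chi''=(2\lambda+V)\chi$, with $\chi(\alpha_0)=0$ and $\chi'(\alpha_0)=1$. Define

$$\Phi(\lambda,\mathbf p)=e^{\int_\zeta^{\alpha_1}\beta}\,\chi(\zeta)/\chi(\alpha_1).$$

Take $\operatorname{Re}\lambda=-1$ and $k=\sqrt{2\lambda}$ with $\operatorname{Re}k\ge0$. Variation of constants along the segment from $\alpha_0$ to $x$, followed by Gronwall's inequality, gives

$$|k\chi(x)-\sinh k(x-\alpha_0)|\le C\|\beta\|\,e^{|\operatorname{Re}k(x-\alpha_0)|},\qquad x\in\{\zeta,\alpha_1\}.$$

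For complex $\ell_+$ near $1$ we also have

$$|\sinh k(\alpha_1-\alpha_0)|\ge c\,e^{|\operatorname{Re}k(\alpha_1-\alpha_0)|}.$$

For large $|\lambda|$, this holds because $|\arg k|\to\pi/4$. For bounded $\lambda$, it holds by compactness: at $\ell_+=1$ the zeros are $\lambda=-8\pi^2n^2/9$, $n\in\mathbb Z$, and none has real part $-1$.

The numbers $\zeta-\alpha_0$ and $\alpha_1-\zeta$ have small argument and modulus at least $1/9$. Hence, on a ball about $\mathbf p=0$, the function $\Phi$ is holomorphic in $\mathbf p$ and

$$|\Phi(\lambda,\mathbf p)|\le Ce^{-c\sqrt{|\lambda|}},$$

uniformly in $y$. It follows that

$$t\longmapsto\frac1{2\pi i}\int_{\operatorname{Re}\lambda=-1}e^{\lambda t}\Phi(\lambda,\mathbf p)\,d\lambda$$

is bounded by $Ce^{-t}$ and is holomorphic in $\mathbf p$ with values in $L^1(0,\infty)$.

For small real parameters, the exit time satisfies $\mathbb Ee^{\tau}<\infty$. Optional stopping then identifies $\Phi$ with $\mathbb E[e^{-\lambda\tau};Z_\tau=\alpha_1]$. The function above is therefore the required exit density.

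**Proof of (i).** A step consists of a visible piece from the center, followed by pairs of a hidden and a visible piece, until a visible piece ends at a center. The pairs that do not end the step form a matrix of measures, indexed by the four points at distance $1/4$ from the centers.

At $\mathbf p=0$, the norms in each row sum to $1/2$. For small complex $\mathbf p$ they sum to at most $2/3$. The Neumann series of this matrix under path concatenation thus converges uniformly. Hence $\kappa_d$ is bounded and holomorphic.

For $\iota$, integrate the same expansion over the starting point against $\varrho$. Parametrize points within $1/4$ of a center by their signed distance to it, and the other points as in (A.1). The domains of integration are then fixed, the Jacobians are holomorphic, and the preceding bounds are uniform. Finally, Cauchy's estimate gives the Lipschitz property on a smaller ball.

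**Proof of (ii).** Let $\mathbf p=0$. Consider steps that leave the center to the right and end after exactly one pair. The record of the last visible piece has the same law at either end of the gap. Both exit densities of the hidden piece are positive. Taking their minimum gives a nonzero positive measure $\nu$ with $\nu\le\kappa_0(0)$ and $\nu\le\kappa_1(0)$.

We can therefore generate each step as follows. With probability $2\|\nu\|$, draw its record from $\nu/\|\nu\|$ and its displacement from an independent fair $\{0,1\}$ coin. Otherwise, draw both from the remaining law.

Among $m$ steps, the number $n$ of coins is binomial with parameters $m$ and $2\|\nu\|$. Given everything except the coin values, the total displacement is a translate of $\mathrm{Bin}(n,1/2)$. This law differs from its unit shift by at most $2(n+1)^{-1/2}$ in $\ell^1$. The sum in (ii) is thus at most $2\mathbb E(n+1)^{-1/2}$, which tends to zero. ∎

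## Appendix B. Proof of Lemma 2.3

Take $b\equiv1$, $x_0=0$ and $I\subset[0,x_1]$. Put $\Psi(t)=\mathbb Eg(X_t)$ and $v(x)=g(x)e^{\int_0^xa}$.

**Reduction to Gaussian integrals.** Let $\mathsf H\ge0$ be the Friedrichs extension of

$$-\partial^2+a'+a^2=(\partial-a)^*(\partial-a).$$

The ground-state transform gives $\Psi(t)=(e^{-t\mathsf H/2}v)(0)$.

Suppose first that $v\in C_c^\infty$. Then $\cos(y\sqrt{\mathsf H})v$ solves the wave equation and has compact support for each $y$. Let $w_v(y)$ be its value at zero, an even function of $y$. Riemann's formula [7] states that

$$w_v(y)=\tfrac12\big(v(y)+v(-y)\big)+\int_{-y}^yK(y,x)v(x)\,dx,\qquad y\ge0,\tag{B.1}$$

with a continuous kernel $K$ independent of $v$. In particular $\|w_v\|_{L^2(0,1)}\le C\|v\|_2$.

The cosine addition formula gives $w_v(i+y)+w_v(i-y)=2w_{v_i}(y)$, where $v_i=\cos(i\sqrt{\mathsf H})v$ and $\|v_i\|_2\le\|v\|_2$. By induction,

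$$\|w_v\|_{L^2(i,i+1)}\le C(1+i)\|v\|_2,\qquad i\ge0.\tag{B.2}$$

Fix an integer $k$ with $2k>s$. We have $w_v^{(2k)}=(-1)^kw_{\mathsf H^kv}$. Hence (B.2) also holds with $H^{2k}$ norms on both sides, for $v$ supported in $[-1,x_1+1]$.

The spectral theorem gives Kannai's formula

$$\Psi(t)=(2\pi t)^{-1/2}\int_{\mathbb R}w_v(y)e^{-y^2/(2t)}\,dy.\tag{B.3}$$

By approximation, (B.1)–(B.3) extend to continuous compactly supported $v$. For our $v$, supported in $[0,x_1]$, equation (B.1) is a Volterra equation of the second kind. Therefore

$$\|g\|_2\le C\|w_v\|_{L^2(0,x_1)}.\tag{B.4}$$

**Reduction to Fourier coefficients.** The map $y(\vartheta)=\operatorname{sgn}(\vartheta)\sqrt{-2T\log\cos\vartheta}$ is a smooth diffeomorphism from $(-\pi/2,\pi/2)$ onto $\mathbb R$. Define an even function on the circle by

$$G_v(\vartheta)=w_v(y(\vartheta))\,y'(\vartheta)\cos^{j_0}\vartheta\qquad(|\vartheta|<\pi/2),$$

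and by zero elsewhere. Each derivative of $y$ is bounded by a constant times a power of $1/\cos\vartheta$, and $1/y'$ is bounded. For a large fixed integer $j_0$, the bound (B.2) and its $H^{2k}$ version therefore give

$$\|G_v\|_2\le C\|v\|_2,\qquad\|G_v\|_{H^{2k}}\le C\|v\|_{H^{2k}},$$

for $v$ supported in $[-1,x_1+1]$.

Mollify $v$ at scale $1/n$ with a compactly supported kernel of high order. This writes $v=v'+v''$ as a sum of two functions with

$$\|v'\|_{H^{2k}}\le Cn^{2k-s}\|g\|_{C^s},\qquad\|v''\|_2\le Cn^{-s}\|g\|_{C^s}.$$

Hence the Fourier modes of $G_v$ above $n$ have total norm at most $Cn^{-s}\|g\|_{C^s}$.

For the low modes, (B.3) gives

$$\int G_v(\vartheta)\cos^j\vartheta\,d\vartheta=\sqrt{2\pi t}\,\Psi(t),\qquad t=\frac{T}{j+j_0}.$$

The absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. We may assume $n\ge j_0$, since the lemma is trivial for bounded $n$. With (B.4), we obtain

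$$\|g\|_2\le C3^n\sup_{T/(2n)\le t\le T}|\Psi(t)|+Cn^{-s}\|g\|_{C^s}.\tag{B.5}$$

**Passage to the observation grid.** Let $q=\lfloor L/(64n^2)\rfloor$. On some residue class of $l$ modulo $q$,

$$\sum|\Psi(t_l)|^2\le(L/q)|g|_L^2\le128n^2|g|_L^2 .$$

The times in this class have spacing $\Delta\le T/(64n^2)$.

Fix $t\in[T/(2n),T]$, and interpolate $\Psi$ at the last $n$ of these times not exceeding $t$. By Newton's backward formula, the interpolant at $t$ has absolute value at most $Cn2^n|g|_L$.

By (B.2) and (B.3), $\Psi$ is holomorphic and bounded by $C\sqrt n\,\|g\|_2$ within distance $t/4$ of $[t/2,t]$. Cauchy's estimate bounds the interpolation error by

$$C\sqrt n\,(4n\Delta/t)^n\|g\|_2\le C\sqrt n\,8^{-n}\|g\|_2 .$$

Insert these two bounds in (B.5). Since $n6^n\le C7^n$ and $\sqrt n\,(3/8)^n\le Cn^{-s}$, the lemma follows. ∎
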